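# SHORT PROOFS OF FEASIBILITY AND CONVERGENCE FOR A SEMI-INFINITE APPROACH TO SPLINE TRAJECTORY PLANNING

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-infinite approach of Guarino Lo Bianco and Piazzi to minimum-time spline planning rests on two propositions, and both are given short proofs here. The first states that a rest-to-rest planning problem is solvable when the torque limits exceed the gravity load over the work envelope. It requires, as the original proof tacitly does, that some interpolating spline stays in the envelope. The second states that an interval procedure evaluates the penalty of a constraint with any desired precision. It holds for inclusion functions that become uniformly tight on small boxes, such as meanvalue forms with bounded derivative enclosures. The first proof reduces to one scaling identity. The second reads both termination and accuracy from one tiling of the search box, and gives explicit bounds on the error and on the number of bisections.

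## 1. INTRODUCTION.

A common way to plan the motion of a manipulator is to join assigned via points by a cubic spline and to optimize the times between them. Lin et al. [5] took this route under kinematic limits. Guarino Lo Bianco and Piazzi [2] imposed limits on the joint torques and on the tool velocity, and obtained a semi-infinite problem. They proved that the problem is feasible (their Proposition 1) and that the interval procedure at the core of their solver converges (their Proposition 2). Solvability conditions for a variant with bounded torque derivatives appear in [3]; the proofs of that article have not been compared with those given here.

The feasibility proof of [2] assembles the tridiagonal system of the spline, examines its determinant, shows that the knot velocities vanish for long interval times, and then estimates the dynamic terms one by one. Hollerbach [4] had already observed that slowing a motion uniformly rescales all the non-gravitational torques by the same factor. Uto et al. [10, Property 1] used this fact to find feasible trajectories expressed in a fixed basis. Their argument is the closest precedent of §3. The only step needed to carry it to the present problem is that spline interpolation with zero end derivatives commutes with time scaling.

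The interval procedure descends from the method of Moore and Skelboe [9], whose convergence was studied by Ratschek [6]; see also [7]. The analysis in [2] combines two limit properties, a lemma that follows the global maximizers through the iterations, and the assertion that the width of the leading box tends to zero. A different idea, used for example by Schöbel and Scholz [8], is that sufficiently small boxes are never split. It is adopted in §5, together with a volume count of the kind familiar in Lipschitz optimization.

No novelty is claimed for these devices. The contribution of this paper is to reduce the two propositions of [2] to them. The feasibility proof needs no formula for the spline and no estimate of the dynamic matrices. The convergence proof needs no limit along the iterations and no analysis of the depth of the bisection tree. No lemma of [2] is used. The only outside result on splines is the existence and uniqueness statement that defines the problem.

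The planning problem is recalled in §2, and its solvability is proved in §3 (Proposition 1). The penalty is introduced in §4. The interval procedure and its convergence (Proposition 2) occupy §5. Two examples in §6 clarify the role of the work envelope.

**Notation.**

Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. A box $\mathcal D$ is a product of compact intervals. Its center is $\operatorname{mid}(\mathcal D)$, and $w(\mathcal D)$ is the length of its longest edge.

## 2. SPLINE PLANNING WITH BOUNDED TORQUES AND VELOCITIES.

Let $\mathcal P\subseteq\mathbb R^m$ be the joint-space work envelope of an $m$ link manipulator. Fix $n\ge3$ and via points $\mathbf q^i\in\mathcal P$ for $i\in\{0,\dots,n\}\setminus\{1,n-1\}$. The two omitted knots are free. Given positive interval times $\mathbf h=[h_1\ \cdots\ h_n]^T$, put $t_0=0$ and $t_i=h_1+\dots+h_i$.

By [5], exactly one $C^2$ function on $[0,t_n]$ is cubic on every $[t_{i-1},t_i]$, takes the assigned values $\mathbf q^i$ at the times $t_i$, and has assigned velocity and acceleration at both ends. It is denoted by $\mathbf p(t;\mathbf h)$.

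Along this spline, the torques and the linear and angular velocities of the tool are

$$
\boldsymbol\tau=\underbrace{\mathbf M(\mathbf p)\ddot{\mathbf p}+\mathbf B(\mathbf p)[\dot{\mathbf p}\dot{\mathbf p}]+\mathbf D(\mathbf p)[\dot{\mathbf p}^2]}_{\boldsymbol\Gamma}+\mathbf g(\mathbf p),
\qquad
\begin{bmatrix}\mathbf v\\ \boldsymbol\omega\end{bmatrix}=\mathbf J(\mathbf p)\dot{\mathbf p}.
\tag{1}
$$

Here $[\dot{\mathbf p}\dot{\mathbf p}]$ collects the products $\dot p_j\dot p_k$ with $j<k$, $[\dot{\mathbf p}^2]$ collects the squares $\dot p_k^2$, and $\mathbf g$ is the gravity term. As for any rigid-link arm, $\mathbf M,\mathbf B,\mathbf D,\mathbf g,\mathbf J$ are smooth functions on $\mathbb R^m$.

Given $\nu>0$ and positive limits $\hat\tau_k,\hat v,\hat\omega$, the problem is

$$
\min_{\mathbf h\in[\nu,+\infty)^n}\ \sum_{i=1}^n h_i
\tag{2}
$$

subject to, for all $t\in[0,t_n]$ and $k=1,\dots,m$,

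$$
|\tau_k(t;\mathbf h)|\le\hat\tau_k,\qquad
\|\mathbf v(t;\mathbf h)\|\le\hat v,\qquad
\|\boldsymbol\omega(t;\mathbf h)\|\le\hat\omega .
\tag{3}
$$

In [2] the joint vector is taken to belong to $\mathcal P$ throughout the motion. The proof given there uses this for the splines with equal interval times, in inequalities (13.22) and (13.26). Only the following weaker form of that convention is needed.

**(E)** For at least one vector $\mathbf h^0$ of positive interval times, the spline $\mathbf p(\cdot\,;\mathbf h^0)$ stays in $\mathcal P$.

It is shown in §6 that (E) cannot simply be omitted.

## 3. FEASIBILITY BY TIME SCALING.

**Proposition 1** *Assume (E), zero velocities and accelerations at both ends, and*

$$
\hat\tau_k>\sup_{\mathbf p\in\mathcal P}|g_k(\mathbf p)|,\qquad k=1,\dots,m.
\tag{4}
$$

*Then $\lambda\mathbf h^0$ is feasible for (2)–(3) for all large $\lambda$, and the minimum in (2) is attained.*

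*Proof:* For $\lambda>0$, the function $t\mapsto\mathbf p(t/\lambda;\mathbf h^0)$ is a $C^2$ cubic spline with interval times $\lambda\mathbf h^0$. It meets the same via points, and its end velocities and accelerations are still zero. By uniqueness, it is $\mathbf p(t;\lambda\mathbf h^0)$. Velocities are thus divided by $\lambda$ and accelerations by $\lambda^2$, so (1) gives

$$
\begin{aligned}
\boldsymbol\tau(\lambda t;\lambda\mathbf h^0)&=\mathbf g(\mathbf p(t;\mathbf h^0))+\lambda^{-2}\,\boldsymbol\Gamma(t;\mathbf h^0),\\
(\mathbf v,\boldsymbol\omega)(\lambda t;\lambda\mathbf h^0)&=\lambda^{-1}(\mathbf v,\boldsymbol\omega)(t;\mathbf h^0).
\end{aligned}
\tag{5}
$$

The factors multiplying $\lambda^{-2}$ and $\lambda^{-1}$ do not depend on $\lambda$. They are continuous on a compact time interval, hence bounded. By (E) and (4), the gravity term stays below the torque limits by a fixed margin. Therefore (3) holds for all large $\lambda$, and so does $\lambda\mathbf h^0\in[\nu,+\infty)^n$.

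This is already the conclusion of [2], where a solution means a feasible point. To obtain a minimizer, note that the spline coefficients solve a nonsingular linear system whose entries are continuous in $\mathbf h$. For each $i$ and each fixed $\theta\in[0,1]$, the left sides of (3) at $t=t_{i-1}+\theta h_i$ are therefore continuous in $\mathbf h$. Hence the feasible set is closed. Its points of cost at most that of a given feasible point form a nonempty compact set, on which the cost attains its minimum. □

## 4. THE PENALIZED PROBLEM.

Fix $\mathbf h$. After treating the spline pieces separately, splitting the absolute values and squaring the norms, each constraint in (3) reads $\varphi\le0$ on an interval, with $\varphi$ smooth. Following [2], consider more generally a continuous function $\varphi$ on a box $\mathcal R\subset\mathbb R^d$ with edge lengths $w_1,\dots,w_d$, and let

$$
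\sigma:=\max_{\mathbf r\in\mathcal R}\varphi(\mathbf r).
$$

The solver adds to the cost the penalty $\Phi(\sigma)$, where, for given $M,T>0$,

$$
\Phi(x):=\begin{cases}
0, & x\le0,\\
M-M(T-x)^2/T^2, & 0\le x\le T,\\
M, & x\ge T.
\end{cases}
$$

This function is continuous and its slope lies between $0$ and $2M/T$. Hence

$$
|\Phi(x)-\Phi(y)|\le\frac{2M}{T}\,|x-y|.
\tag{6}
$$

## 5. INTERVAL EVALUATION OF THE PENALTY.

### 5.1 UPPER BOUNDS ON BOXES.

An inclusion function assigns to each box $\mathcal D\subseteq\mathcal R$ an interval containing $\varphi(\mathcal D)$. Let $\operatorname{ub}(\mathcal D)$ be the upper endpoint of this interval. Apart from $\varphi\le\operatorname{ub}(\mathcal D)$ on $\mathcal D$, only one property is required.

**(U)** For every $\varepsilon>0$ there is $\delta>0$ such that

$$
w(\mathcal D)\le\delta\quad\Longrightarrow\quad
\operatorname{ub}(\mathcal D)-\varphi(\operatorname{mid}(\mathcal D))\le\varepsilon .
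$$

Properties 1 and 2 of [2] together imply (U), so no case covered there is lost. Those properties need not be quoted, however, because (U) can be checked directly. For $\varphi\in C^1$, a meanvalue form is the interval

$$
\varphi(\mathbf c)+\sum_{j=1}^d F_j(\mathcal D)\,(\mathcal D_j-c_j),
$$

where $\mathbf c\in\mathcal D$, $\mathcal D_j$ is the $j$-th factor of $\mathcal D$, and the interval $F_j(\mathcal D)$ encloses $\partial_j\varphi$ on $\mathcal D$. The form of Baumann [1], used in [2], corresponds to a particular choice of $\mathbf c$.

Let all the enclosures lie in $[-L,L]$ for some $L>0$. This is automatic for natural interval extensions defined on $\mathcal R$, since then $F_j(\mathcal D)\subseteq F_j(\mathcal R)$. The formula above and the mean value theorem give

$$
\operatorname{ub}(\mathcal D)\le\varphi(\mathbf c)+dL\,w(\mathcal D)
\le\varphi(\operatorname{mid}(\mathcal D))+\tfrac32\,dL\,w(\mathcal D).
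$$

Thus (U) holds with $\delta=2\varepsilon/(3dL)$.

### 5.2 STATEMENT OF THE PROCEDURE.

The procedure of [2] is restated with its original numbering; steps 6 and 12 are given as they are used in the proofs there. It depends on a positive integer $K_{\rm pre}$, and it keeps a *List* of boxes sorted by decreasing $\operatorname{ub}$. An *ascent* is any finite routine that returns a point of $\mathcal R$ at which $\varphi$ is at least as large as at the starting point. As in the analysis of [2], rounding errors are disregarded.

1. Run an ascent from $\operatorname{mid}(\mathcal R)$, and let $l_b$ be the value of $\varphi$ reached.
2. Put $u_b:=+\infty$.
3. Let *List* consist of $\mathcal R$ if $\operatorname{ub}(\mathcal R)>0$, and be empty otherwise.
4. If $l_b\ge T$, return $M$.
5. If *List* is empty, return $0$.
6. Put $u_b:=\operatorname{ub}(\mathcal D)$, where $\mathcal D$ is the first box of *List*.
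7. If $u_b-l_b\le T/K_{\rm pre}$, return $\Phi((l_b+u_b)/2)$.
8. Remove $\mathcal D$ from *List* and bisect a longest edge of it, obtaining two boxes.
9. For each new box whose center has a value above $l_b$, run an ascent from that center and replace $l_b$ by the value reached.
10. Insert in *List* each new box with $\operatorname{ub}\ge l_b$ and $\operatorname{ub}>0$.
11. Delete from *List* the boxes with $\operatorname{ub}<l_b$.
12. Go to step 4.

### 5.3 CONVERGENCE.

**Proposition 2** *Let the inclusion function satisfy (U). For all $M,T>0$ and every positive integer $K_{\rm pre}$, the procedure stops and returns $\Phi(\sigma)$ with an error of at most $M/K_{\rm pre}$. The result is exact if it is returned at step 4 or 5. The number $N$ of bisections satisfies*

$$
N+1\le\prod_{j=1}^d\max\{1,\,2w_j/\delta\},
\tag{7}
$$

*where $\delta$ corresponds in (U) to $\varepsilon=T/K_{\rm pre}$.*

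*Proof:* Consider any visit to step 4, after $N$ bisections. The boxes generated and not yet bisected, whether listed or discarded, cut $\mathcal R$ into $N+1$ *tiles*. The number $l_b$ is a value of $\varphi$, it never decreases, and steps 1 and 9 have compared it with the value at every center. So every tile $\mathcal D$ satisfies

$$
\varphi(\operatorname{mid}(\mathcal D))\le l_b\le\sigma .
\tag{8}
$$

*Termination.* A box $\mathcal D$ is bisected only if the test of step 7 fails. In that case (8) gives

$$
\varepsilon<u_b-l_b\le\operatorname{ub}(\mathcal D)-\varphi(\operatorname{mid}(\mathcal D)),
$$

so $w(\mathcal D)>\delta$ by (U). Thus only edges longer than $\delta$ are ever halved, and the $j$-th edge of every tile has length at least $\min\{w_j,\delta/2\}$. Comparing volumes, with any coordinates having $w_j=0$ left out, we get

$$
(N+1)\prod_j\min\{w_j,\delta/2\}\le\prod_j w_j .
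$$

This is (7). Since every completed loop performs a bisection, the procedure stops.

*Accuracy.* A box is discarded only if $\operatorname{ub}\le0$ or $\operatorname{ub}<l_b\le\sigma$. A tile containing a maximizer of $\varphi$ has $\operatorname{ub}\ge\sigma$, so it is in *List* whenever $\sigma>0$.

At exit 4 we have $\sigma\ge l_b\ge T$, and the value $M$ is exact. At exit 5 the empty *List* forces $\sigma\le0$, and the value $0$ is exact. At exit 7 we have $\sigma\le u_b$, because either that tile is listed or $\sigma\le0<u_b$. Hence $\sigma\in[l_b,u_b]$, and (6) gives

$$
\left|\Phi(\sigma)-\Phi\!\left(\frac{l_b+u_b}{2}\right)\right|
\le\frac{2M}{T}\cdot\frac{T}{2K_{\rm pre}}=\frac{M}{K_{\rm pre}} .\qquad\square
$$

The error can be made arbitrarily small by increasing $K_{\rm pre}$ alone, with the penalty function unchanged. An exit at step 5 certifies that the constraint is satisfied. For a zero returned at step 7, the proof guarantees only $\sigma\le T/(2K_{\rm pre})$.

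## 6. TWO EXAMPLES.

The two-link arm of [2] has masses $m_1=15$ kg and $m_2=7$ kg, lengths $l_1=1$ m and $l_2=0.5$ m, and torque limits of $260$ Nm and $50$ Nm. With gravitational acceleration $g_0=9.81\ \mathrm{m/s^2}$, every configuration satisfies

$$
|g_1|\le\big((m_1+m_2)l_1+m_2l_2\big)g_0<251\ \text{Nm},
\qquad
|g_2|\le m_2l_2g_0<35\ \text{Nm}.
$$

One may therefore take $\mathcal P=\mathbb R^2$, and (E) is automatic. By Proposition 1, the rest-to-rest problem (2)–(3) has a minimizer for all via points and all positive velocity limits.

In general, it is not enough that the via points lie in $\mathcal P$. Consider the pendulum $\tau=\ddot p+\sin p$, moving from rest at $q^0=0$ to rest at $q^3=\pi$, with $n=3$. Take $\hat\tau=1/2$ and $\mathcal P=[0,0.1]\cup[\pi-0.1,\pi]$, so that (4) holds.

For every $\mathbf h$, the acceleration is continuous, is linear on each of the three pieces, and vanishes at both ends. It therefore changes sign at most once. Since $\dot p$ also vanishes at both ends, $p$ is monotone. A feasible $\mathbf h$ would give

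$$
2=\Big[\tfrac12\dot p^{\,2}-\cos p\Big]_0^{t_3}
=\int_0^{t_3}\tau\,\dot p\,dt\le\hat\tau\,\pi=\frac\pi2,
$$

which is false. A condition on the path between the via points, such as (E), is thus needed in Proposition 1, both here and in [2].

## 7. CONCLUSIONS.

Both propositions of [2] have been obtained by elementary arguments. Under (E) and (4), a rest-to-rest problem is feasible because multiplying all the interval times by the same factor leaves the path unchanged and reduces the torques to their gravity part in the limit. Under (U), the interval procedure stops because its tiles cannot become small, and its output is accurate because a tile containing a positive maximum is never discarded. The same arguments give the existence of an optimal trajectory, the error bound $M/K_{\rm pre}$ and the bisection bound (7).
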